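# Testing Clusterability in Polynomial Time by the Sublevel Set Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David (2015) asks whether the conditions that make clustering tractable can be tested efficiently. For K-means, with any number of clusters in any dimension, we show that two such conditions can be tested in polynomial time to any fixed tolerance: separatedness, and approximation stability with clusters that are not too small. For arbitrary cluster sizes, the parameter $\epsilon$ of $(1+\alpha,\epsilon)$-approximation stability can be estimated within a factor $O(1+1/\alpha)$, and this order is optimal unless P = NP. We also prove that the error bound $O(\epsilon/\alpha)$ of Balcan, Blum and Gupta (2013) is optimal unless NP = RP, which answers a question of theirs.

## 1 Introduction

The K-means loss is NP-hard to approximate within some constant factor (Awasthi et al., 2015), so much of clustering theory assumes that the data are *clusterable*. Two standard assumptions concern the loss itself. Data are *separated* (Ostrovsky et al., 2012) if the optimal loss with $K-1$ clusters exceeds the one with $K$ clusters by a given factor. They are $(1+\alpha,\epsilon)$-*approximation stable* (Balcan et al., 2013) if all clusterings within a factor $1+\alpha$ of the optimal loss agree with a target on all but an $\epsilon$ fraction of the points.

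Ben-David (2015) lists efficient testability among the requirements for a notion of clusterability. He observes that the known notions all refer to an optimum that is hard to find, and conjectures that testing them is NP-hard. Hardness results for exact testing appear in Ackerman and Ben-David (2009) and Schalekamp et al. (2010). They leave open whether the conditions can be tested with a small tolerance. This paper settles that question for the two conditions above.

**Theorem 1 (Informal).** *Fix $0<\alpha\le1$ and a small tolerance.*

1. *The ratio of the optimal losses with $K-1$ and $K$ clusters can be computed to that tolerance in polynomial time.*
2. *If the optimal clusters have $\Omega(\epsilon n)$ points each, $(1+\alpha,\epsilon)$-stability can be tested in polynomial time, with tolerance in $\alpha$ only.*
3. *For arbitrary cluster sizes, the best factor within which $\epsilon$ can be estimated in polynomial time is $\Theta(1/\alpha)$, unless P = NP.*
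4. *For $\epsilon\le\alpha$, the best error that an efficient algorithm can guarantee on stable data is $\Theta(\epsilon/\alpha)$, unless NP = RP.*

The precise statements are Theorems 2–4. The stability bounds that we compute are valid on every data set, and assumptions affect only how tight they are. The upper bound in item 4 is due to Balcan et al. (2013). They ask whether its form is intrinsic, and in particular whether low error is achievable when $\epsilon=\alpha$ for all $\alpha$. Our lower bound answers this for both K-means and K-median.

The closest positive results are of two kinds. Awasthi et al. (2010) and Cohen-Addad and Schwiegelshohn (2017) give approximation schemes that assume stability but do not verify it. From the former we take the idea of enumerating a bounded number of exceptional centers. The *Sublevel Set (SS)* method (Meilă, 2018, 2020) does certify stability. It optimizes over a relaxation of the set of good clusterings, using the fact that clustering matrices of equal norm have a squared distance that is linear in their scalar product. We use both devices. Meilă and Zhang (2021) note that they cannot show that every clusterable data set receives a certificate. Proposition 4 supplies the converse that a test needs.

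## 2 Preliminaries and distances between clusterings

**The loss and its sublevel sets.** The input consists of $x_1,\dots,x_n\in\mathbb Q^p$ and $K\ge2$. We assume that there are more than $K$ distinct points. A clustering $\mathcal C=(C_1,\dots,C_K)$ is a partition of $[n]$ in which empty clusters are allowed. Its loss $\operatorname{Loss}(\mathcal C)$ is the sum of the squared distances from the points to their cluster means. The minimum loss is $\mathrm{OPT}=\mathrm{OPT}_K>0$.

The *misclassification distance* is the metric
$$d(\mathcal C,\mathcal C')=n-\max_\pi\sum_a|C_a\cap C'_{\pi(a)}|,$$
where $\pi$ ranges over the permutations of $[K]$. Define
$$R(\alpha)=\frac1n\max\big\{d(\mathcal C',\mathcal C''):\ \operatorname{Loss}(\mathcal C'),\operatorname{Loss}(\mathcal C'')\le(1+\alpha)\mathrm{OPT}\big\}.$$
The condition $R(\alpha)\le\epsilon$ is the form of approximation stability that refers to the data alone. It implies $(1+\alpha,\epsilon)$-stability with any optimal clustering as the target. Conversely, stability with any target implies $R(\alpha)\le2\epsilon$.

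**The matrix representation.** Let $X(\mathcal C)_{ij}=1/|C_a|$ if $i,j\in C_a$, and $0$ otherwise. This matrix is symmetric, positive semidefinite and nonnegative, with unit row sums. Its squared Frobenius norm is the number of nonempty clusters. For any matrix $Y$ put $\operatorname{Loss}(Y)=\frac12\sum_{i,j}Y_{ij}\|x_i-x_j\|^2$. Then $\operatorname{Loss}(X(\mathcal C))=\operatorname{Loss}(\mathcal C)$.

From now on $\mathcal C$ is a *reference* clustering with $K$ nonempty clusters, of sizes $n_a$ and means $\mu_a$, and $X=X(\mathcal C)$. Let $\nu(a)\ne a$ index a mean closest to $\mu_a$, and define
$$w_a=n_a\|\mu_a-\mu_{\nu(a)}\|^2,\qquad \phi_a(Y)=1-\frac1{n_a}\sum_{i,j\in C_a}Y_{ij}.$$
Note that $\sum_a\phi_a(Y)=K-\langle X,Y\rangle$. When $Y=X(\mathcal C')$ we denote this number by $\kappa(\mathcal C')$.

**Proposition 1.** *If $Y$ is symmetric, positive semidefinite and nonnegative with unit row sums, then $\phi_a(Y)\in[0,1]$ and*
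$$\sum_aw_a\phi_a(Y)\le4\big(\operatorname{Loss}(\mathcal C)+\operatorname{Loss}(Y)\big).$$

**Proof.** We have $n_a\phi_a(Y)=\sum_{i\in C_a,\,j\notin C_a}Y_{ij}$, which gives the first claim. For a matrix $P$ with rows $p_i$, let
$$\|P\|_Y^2=\tfrac12\sum_{i,j}Y_{ij}\|p_i-p_j\|^2=\operatorname{tr}P^\top(I-Y)P.$$
This defines a seminorm, and $\|P\|_Y\le\|P\|_F$. Let $P$ be the data matrix, and let $M$ have row $\mu_a$ for each $i\in C_a$. Then
$$\tfrac12\sum_aw_a\phi_a(Y)\le\|M\|_Y^2\le2\|P\|_Y^2+2\|P-M\|_F^2=2\operatorname{Loss}(Y)+2\operatorname{Loss}(\mathcal C).\qquad\square$$

The next result compares the matrix and set representations, in the spirit of Meilă (2012). Write $\delta_a(\mathcal C')=|C_a\triangle C'_a|/n_a$.

**Proposition 2.** *Let $\mathcal C'$ have $K'$ nonempty clusters, and let $\kappa=\kappa(\mathcal C')$. Then $K-K'\le\kappa$. Moreover, $\mathcal C'$ can be relabeled so that, after at most $3\kappa$ labels are omitted, $\sum_a\delta_a(\mathcal C')\le4\kappa$.*

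**Proof.** For nonempty $C'_b$ put
$$p_{ab}=\frac{|C_a\cap C'_b|}{|C_a|},\qquad q_{ab}=\frac{|C_a\cap C'_b|}{|C'_b|},\qquad e_{ab}=p_{ab}(1-q_{ab})+q_{ab}(1-p_{ab}).$$
Then $\sum p_{ab}=K$, $\sum q_{ab}=K'$ and $\sum p_{ab}q_{ab}=K-\kappa$. Hence $K-\kappa\le K'$, and
$$\sum e_{ab}=\|X-X(\mathcal C')\|_F^2=K+K'-2(K-\kappa)\le2\kappa.$$
The pairs with both $p_{ab}>1/2$ and $q_{ab}>1/2$ form a matching. Every other pair has $p_{ab}q_{ab}\le e_{ab}$, so the matching has at least $K-3\kappa$ pairs. For a matched pair, $|C_a\triangle C'_b|/n_a=e_{ab}/q_{ab}\le2e_{ab}$. $\square$

## 3 Two Sublevel Set problems

Proposition 1 relaxes a sublevel set of the loss to the polytope
$$\Phi(B)=\Big\{\phi\in[0,1]^K:\ \sum_aw_a\phi_a\le B\Big\}.$$
Our SS problems are the fractional knapsack problems
$$u(B)=\max_{\phi\in\Phi(B)}\sum_a\phi_a,\qquad m(B)=\max_{\phi\in\Phi(B)}\sum_an_a\phi_a.\tag{SS}$$
Let $H(j)$ be the total size of the $\min(\lfloor j\rfloor,K)$ largest clusters of $\mathcal C$, and put
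$$f(B)=m(B)+H(2u(B)).$$
The first term accounts for points that mix with other clusters. The second accounts for clusters that are split by centers freed elsewhere.

**Proposition 3.** *If $B\ge4(\operatorname{Loss}(\mathcal C)+\operatorname{Loss}(\mathcal C'))$, then $\kappa(\mathcal C')\le u(B)$ and $d(\mathcal C,\mathcal C')\le f(B)$.*

**Proof.** By Proposition 1, $\phi=\phi(X(\mathcal C'))\in\Phi(B)$, which is the first claim.

Let $n_{ab}=|C_a\cap C'_b|$. Map each nonempty $C'_b$ to a label $a(b)$ that maximizes $n_{ab}$. Then
$$\sum_b\big(|C'_b|-n_{a(b)b}\big)\le n-\sum_{a,b}\frac{n_{ab}^2}{|C'_b|}=\sum_an_a\phi_a\le m(B).$$
If a label $a$ is missed by this map, then $n_{ab}\le|C'_b|/2$ for all $b$, so $\phi_a\ge1/2$. Thus at most $2u(B)$ labels are missed. The domain has at most $K$ elements, so at most $2u(B)$ labels are hit more than once.

Match every label that is hit exactly once with its preimage. A misclassified point is either counted in the display or lies in a cluster $C_a$ that is hit more than once. $\square$

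For the converse, define at each level $\ell\ge\operatorname{Loss}(\mathcal C)$
$$t(\ell)=\max\{t<K:\mathrm{OPT}_{K-t}\le\ell\},\qquad r(\ell)=\max\{d(\mathcal C,\mathcal C'):\operatorname{Loss}(\mathcal C')\le\ell\}.$$
Thus $t(\ell)$ counts the centers that can be spared, and does not depend on $\mathcal C$. The number $r(\ell)$ is the true radius of the sublevel set around $\mathcal C$.

**Proposition 4.** *Let $B\ge0$ and $\lambda\ge1$, and let $t$ and $r$ be evaluated at $\ell=\operatorname{Loss}(\mathcal C)+B$. Then*
$$u(\lambda B)\le\lambda(4t+1),\qquad m(\lambda B)\le\lambda(10r+2).$$
*If $t\ge1$, then also $f(\lambda B)\le42\lambda r$.*

**Proof.** If $\phi\in\Phi(\lambda B)$ then $\phi/\lambda\in\Phi(B)$, so the first two claims reduce to $\lambda=1$. A clustering with $t$ empty clusters is at distance at least $t$ from $\mathcal C$, so $t\le r$.

*Merging.* Suppose $\sum_{a\in J}w_a\le B$. Mark each label independently with probability $1/2$, and let $A$ consist of the marked $a\in J$ for which $\nu(a)$ is unmarked. Some outcome has $|A|\ge|J|/4$. Reassigning each $C_a$, $a\in A$, to the center $\mu_{\nu(a)}$ costs $\sum_{a\in A}w_a\le B$ and empties $|A|$ clusters. Hence $|J|\le4t$.

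Each problem in (SS) has an optimal solution with at most one fractional coordinate. That solution therefore has at most $4t+1$ nonzero coordinates. In particular $u(B)\le4t+1$.

*Moving.* Let $\phi$ be such a solution for $m(B)$, and let $j_a=\lfloor n_a\phi_a/2\rfloor$. The quantity $\|x_i-\mu_{\nu(a)}\|^2-\|x_i-\mu_a\|^2$ has average $w_a/n_a$ over $C_a$. For every $a$, move the $j_a$ points with the smallest values to cluster $\nu(a)$. The loss increases by at most $B$. Since $j_a\le n_a/2$, no new cluster contains more than $n_a-j_a$ points of $C_a$. Therefore
$$r\ge\sum_aj_a\ge m(B)/2-(4t+1),$$
and $m(B)\le10r+2$.

*Splitting.* Take a clustering of loss at most $\ell$ with at least $t$ empty clusters. Consider each of the $t$ largest $C_a$ in turn. If some cluster contains more than $\lceil n_a/2\rceil$ of its points, move $\lfloor n_a/2\rfloor$ of these to an empty cluster. The loss does not increase, and in the end no cluster contains more than $\lceil n_a/2\rceil$ points of any such $C_a$. Hence $r\ge(H(t)-t)/2$, so $H(t)\le3r$.

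If $t\ge1$, then $r\ge1$ and
$$f(\lambda B)\le12\lambda r+H(10\lambda t)\le12\lambda r+10\lambda H(t)\le42\lambda r.\qquad\square$$

Propositions 1 and 4 also bound the semidefinite certificate of Meilă and Zhang (2021). Their radius is $p_{\max}\max_Y(K-\langle X,Y\rangle)$, over relaxed matrices with $\operatorname{Loss}(Y)\le\operatorname{Loss}(\mathcal C)$. It is valid when it is at most $p_{\min}$, where $p_{\min}$ and $p_{\max}$ are the extreme values of $n_a/n$. For $\alpha\le8$ it is at most
$$\frac{p_{\max}}{p_{\min}}\cdot\frac{m(8\operatorname{Loss}(\mathcal C))}{n}\le\frac{p_{\max}}{p_{\min}}\cdot\frac{80\,r((1+\alpha)\operatorname{Loss}(\mathcal C))+16}{\alpha n}.$$

**Searching a sublevel set of bounded radius.** When $u(B)$ is bounded, the sublevel set can still contain exponentially many clusterings. Nevertheless it can be searched efficiently.

**Proposition 5.** *Fix $\kappa_0\ge1$ and $0<\xi\le1/16$. Call $\mathcal C'$* near *if $\kappa(\mathcal C')\le\kappa_0$. The following can be computed in deterministic polynomial time.*

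*(a) A list of tuples $(c_1,\dots,c_K)$ such that every near $\mathcal C'$, suitably relabeled, satisfies for some tuple*
$$\sum_a\sum_{i\in C'_a}\|x_i-c_a\|^2\le(1+2\xi)\operatorname{Loss}(\mathcal C')+2\xi\operatorname{Loss}(\mathcal C).\tag{1}$$

*(b) Given $\ell$ such that the set $\mathcal A$ of near clusterings of loss at most $\ell$ is nonempty, two clusterings at distance at least $\operatorname{diam}\mathcal A$. Each has loss at most $(1+\xi)\ell'$, where $\ell'=(1+2\xi)\ell+2\xi\operatorname{Loss}(\mathcal C)$.*

**Proof.** (a) Let $F$ be the set of means of all multisets of $\lceil1/\xi\rceil$ data points. The mean of $j$ independent uniform points of a cluster, used as its center, has expected cost $1+1/j$ times the loss of that cluster (Inaba et al., 1994). So every cluster has a center in $F$ that costs at most $1+\xi$ times its loss.

List all tuples obtained from $(\mu_1,\dots,\mu_K)$ by replacing at most $q=\lceil7\kappa_0/\xi\rceil$ entries with elements of $F$.

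Relabel $\mathcal C'$ as in Proposition 2. Call a label *exceptional* if it was omitted there or has $\delta_a(\mathcal C')>\xi$. There are at most $q$ such labels, and we choose their centers from $F$.

For any other label keep $c_a=\mu_a$. Let $\delta=\delta_a(\mathcal C')$, let $L$ and $L'$ be the losses of $C_a$ and $C'_a$, and let $g=\sum_{i\in C'_a}\|x_i-\mu_a\|^2$. The vectors $x_i-\mu_a$ sum to zero over $C_a$, so their sum over $C'_a$ is a signed sum over $C_a\triangle C'_a$. By Cauchy–Schwarz,
$$g-L'=\frac1{|C'_a|}\Big\|\sum_{i\in C'_a}(x_i-\mu_a)\Big\|^2\le\frac{\delta}{1-\delta}(g+L).$$
Rearranging gives $g\le L'+\frac{\delta}{1-2\delta}(L'+L)\le L'+2\xi(L'+L)$. Summing over the labels proves (1).

(b) Let $\mathcal C',\mathcal C''$ attain the diameter, and relabel them as in (a). Let $E$ be the set of labels that are exceptional for either, so $|E|\le2q$. For $a\notin E$, the numbers $\bar\delta_a=\delta_a(\mathcal C')+\delta_a(\mathcal C'')$ are at most $1/8$ and sum to at most $8\kappa_0$. Cutting greedily, we can divide $[K]\setminus E$ into at most $64\kappa_0+1$ intervals, on each of which they sum to at most $1/4$.

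Enumerate the two tuples, the set $E$ and the intervals. There are polynomially many choices. For each choice, associate with an arbitrary pair $(\mathcal C',\mathcal C'')$ the following quantities.

- *Budgeted sums:* the left side of (1) for each clustering, with budget $\ell'$, and $\sum_{a\in G}\bar\delta_a$ for each interval $G$, with budget $1/4$.
- *Counters:* $|C'_a\cap C''_b|$ for $a,b\in E$, and $\sum_{a\notin E}|C'_a\cap C''_a|$.

There are a bounded number of these. Each is a sum over the points of nonnegative terms that depend only on the two labels of the point.

Round every term of a budgeted sum down to a multiple of $\xi/n$ times its budget. Process the points in order, trying all $K^2$ pairs of labels. Store one partial labeling for each reachable vector of counters and rounded sums that is within budget. There are polynomially many such vectors. Every complete stored pair exceeds each budget by a factor of at most $1+\xi$. Return the stored pair at the greatest distance, over all choices.

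For the correct choice, some stored pair has the same counters as the diametral pair, and both pairs have $\bar\delta_a\le1/2$ for all $a\notin E$. It remains to show that under this condition the counters determine the distance. For $a\notin E$,
$$|C'_a\cap C''_a|\ge n_a/2\ge|C'_a\triangle C''_a|.$$
Thus, in a matching of labels, replacing pairs $(a,b),(c,a)$ by $(a,a),(c,b)$ never lowers the total overlap. Some optimal matching therefore fixes every label outside $E$, and its value is a function of the counters. $\square$

## 4 The tests

Write $t_\alpha=t((1+\alpha)\mathrm{OPT})$.

**Theorem 2 (Testing approximation stability).** *There is an absolute constant $c$ with the following property. Fix rational $\alpha,\eta>0$ and an integer $s\ge1$. A deterministic polynomial-time algorithm returns, on every input, a number $\hat\epsilon$ such that*
$$R(\alpha)\le\hat\epsilon\le c\,(1+1/\alpha)\,R(\alpha+\eta).$$
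*It also returns a clustering within distance $\hat\epsilon n$ of every clustering of loss at most $(1+\alpha)\mathrm{OPT}$. If $t_\alpha<s$, then*
$$R(\alpha)\le\hat\epsilon\le R(\alpha+\eta).\tag{2}$$
*The condition $t_\alpha<s$ holds whenever every cluster of some optimal clustering has more than $R(\alpha)n/s$ points.*

To test stability, accept if $\hat\epsilon\le\epsilon$. Acceptance always proves that $R(\alpha)\le\epsilon$. For any fixed $\beta>0$ and $s>1/\beta$, the test accepts all data with $R(\alpha+\eta)\le\epsilon$ whose optimal clusters have at least $\beta\epsilon n$ points. Here $\epsilon$, $K$ and the dimension are all part of the input.

Put $\lambda=364(1+1/\alpha)$, and choose $0<\xi\le1/16$ with $(1+22\xi)^3(1+\alpha)\le1+\alpha+\eta$. The algorithm is as follows.

1. Find $\mathcal C$ with $\operatorname{Loss}(\mathcal C)\le10\,\mathrm{OPT}$. One can run the algorithm of Ahmadian et al. (2017), whose ratio is below $7$, on the candidate centers $F$. Split clusters if necessary so that none is empty.
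2. Solve (SS) with $B=4(2+\alpha)\operatorname{Loss}(\mathcal C)$.
3. If $u(B)>16\lambda s$, return $\mathcal C$ and $\hat\epsilon=2f(B)/n$.
4. Otherwise set $\kappa_0=16\lambda s$. Let $\mathcal C^\circ$ be the best among $\mathcal C$ and the nearest-center clusterings of the tuples in Proposition 5(a).
5. Apply Proposition 5(b) with $\ell=(1+\alpha)\operatorname{Loss}(\mathcal C^\circ)$. Return $\mathcal C^\circ$, and let $\hat\epsilon n$ be the distance found.

**Proof.** Suppose first that the algorithm reaches step 4. By Proposition 3, every clustering of loss at most $(1+\alpha)\operatorname{Loss}(\mathcal C)$ is near. Applying (1) to an optimal clustering gives $\operatorname{Loss}(\mathcal C^\circ)\le(1+22\xi)\mathrm{OPT}$.

The set $\mathcal A$ in step 5 contains $\mathcal C^\circ$ and all clusterings of loss at most $(1+\alpha)\mathrm{OPT}$. This proves $\hat\epsilon\ge R(\alpha)$ and the claim about the returned clustering. Since $\operatorname{Loss}(\mathcal C)\le10\ell$, the two clusterings found have loss at most
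$$(1+\xi)(1+22\xi)\ell\le(1+\alpha+\eta)\mathrm{OPT}.$$
Hence (2) holds.

Next we determine when the algorithm can stop at step 3. Let $u^*,f^*,r^*$ be defined with an optimal clustering as the reference. Put $\ell_1=\operatorname{Loss}(\mathcal C)+B$. Then
$$(1+\alpha)\mathrm{OPT}\le\ell_1\le(90+40\alpha)\mathrm{OPT},$$
so $4(\mathrm{OPT}+\ell_1)\le\lambda\alpha\,\mathrm{OPT}$. Propositions 2–4, applied to the optimal reference, give
$$t(\ell_1)\le u^*(\lambda\alpha\,\mathrm{OPT})\le\lambda(4t_\alpha+1).$$
Proposition 4, applied to $\mathcal C$, then gives
$$u(B)\le4t(\ell_1)+1\le16\lambda(t_\alpha+1).\tag{3}$$
So the algorithm stops at step 3 only if $t_\alpha\ge s\ge1$.

In that case, Proposition 3 places every clustering of loss at most $(1+\alpha)\mathrm{OPT}$ within distance $f(B)$ of $\mathcal C$. Hence $R(\alpha)\le\hat\epsilon$. Moreover,
$$f(B)\le42\,r(\ell_1)\le84\,r^*(\ell_1)\le84\,f^*(\lambda\alpha\,\mathrm{OPT})\le84\cdot42\,\lambda\,nR(\alpha).$$
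These four steps use Proposition 4, the triangle inequality, Proposition 3, and Proposition 4 again.

Finally, suppose that every cluster of an optimal clustering has more than $R(\alpha)n/s$ points. A clustering with $s$ empty clusters is then at distance greater than $R(\alpha)n$ from it. Its loss must exceed $(1+\alpha)\mathrm{OPT}$, so $t_\alpha<s$. $\square$

**Theorem 3 (Testing separatedness).** *For every fixed $\eta>0$, the ratio $\mathrm{OPT}_{K-1}/\mathrm{OPT}_K$ can be computed within a factor $1+\eta$ in deterministic polynomial time, on every input.*

**Proof.** We may assume that $\eta$ is rational. Run steps 1 and 2 with $\alpha=\eta$. If $u(B)>16\lambda$, then $t_\eta\ge1$ by (3). The ratio then lies in $[1,1+\eta]$, and we return $1$.

Otherwise let $w=\min_aw_a$. A single merge shows that $\mathrm{OPT}_{K-1}\le\operatorname{Loss}(\mathcal C)+w$. By Proposition 1, the vector $\phi$ of an optimal clustering with $K-1$ clusters lies in $\Phi(B+4w)$. Write
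$$\phi=\tfrac{B}{B+4w}\,\phi+\tfrac{4w}{B+4w}\,\phi.$$
The first summand lies in $\Phi(B)$, and the coordinates of the second sum to at most $4$. Thus the optimal clusterings with $K$ and with $K-1$ clusters are both near for $\kappa_0=16\lambda+4$.

Evaluate every tuple of Proposition 5(a), both whole and with each single center deleted. By (1), this gives both optima within a factor $1+22\xi$ from above. Take $22\xi\le\eta$. $\square$

## 5 The factor $1/\alpha$ cannot be avoided

Call a data set *$\theta$-stable* if $R(\alpha)\le\theta\alpha$ for all $\alpha\ge0$. Its optimal clustering is then unique. In this section we also consider K-median in a finite metric space. There the loss of a cluster is the smallest sum of distances from its members to one data point.

**Theorem 4.** *There is $c_0>0$ such that the following hold for every fixed rational $\theta\in(0,1]$, both for Euclidean K-means and for metric K-median.*

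*(a) It is NP-hard to distinguish $\theta$-stable data from data with $R(0)\ge c_0\theta$.*

*(b) Unless NP = RP, no polynomial-time algorithm finds, on all $\theta$-stable data, a clustering within distance $c_0\theta n$ of the optimal one.*

By (a), for $\eta\le\alpha$ the factor in Theorem 2 cannot be lowered below $c_0/(2\alpha)$ unless P = NP. Part (b) with $\theta=\epsilon/\alpha$ gives the lower bound $\Omega(\epsilon/\alpha)$ on the error. The case $\theta=1$ is the one singled out by Balcan et al. (2013).

**Constraint systems.** A *system* has $N$ variables, each with two or three possible values. A constraint is a nonempty list of allowed assignments to one, two or three variables. Each variable occurs in at least one constraint and in at most a fixed number of them. The constants in $O(\cdot)$ below may depend on this number. We write $d_H$ for the Hamming distance between assignments.

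**Proposition 6.** *For either loss, a system can be mapped in polynomial time to a data set with $O(N)$ points, a number $K$, and a lower bound $L_0=\Theta(N)$ on the loss, with these properties.*

1. *Each solution $y^*$ of the system gives a clustering $\mathcal C(y^*)$ of loss $L_0$.*
2. *For each clustering $\mathcal C'$ of loss $L_0+W$ there is an assignment $y$ that violates $O(W)$ constraints, such that $d(\mathcal C',\mathcal C(y^*))=O(W+d_H(y,y^*))$ for every solution $y^*$.*
3. *Any partition can be decoded in polynomial time to an assignment $y$. For every solution $y^*$, $d_H(y,y^*)$ is at most the number of clusters of $\mathcal C(y^*)$ that are absent from the partition.*

**Proof.** The data points are the vertices of a graph of bounded degree. Call variables and constraints *nodes*. Create

- an *anchor* $(v,\sigma)$ for each variable $v$ and value $\sigma$;
- an *anchor* $(e,\tau)$ for each constraint $e$ and allowed assignment $\tau$;
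- a *link* $(e,v,\sigma)$, belonging to $e$, for each variable $v$ of $e$ and value $\sigma$.

The link $(e,v,\sigma)$ is adjacent to $(v,\sigma)$ and to all $(e,\tau)$ with $\tau_v\ne\sigma$. If each node *selects* at most one of its anchors, the following holds.

> $(*)$ All links of $e$ have a selected neighbor if and only if $e$ selects some $\tau$ and each of its variables $v$ selects $\tau_v$. In that case each link of $e$ has exactly one selected neighbor.

Indeed, $v$ covers at most one of the two or three links $(e,v,\cdot)$, while $(e,\tau)$ covers all of them except $(e,v,\tau_v)$.

*K-means.* Join two links if they are adjacent to a common anchor. Order the anchors of each node, and insert between consecutive ones a *blocker* adjacent only to those two. Let $K$ be the number of anchors.

Let the constant $D\ge2$ bound the degrees. Represent each vertex by the indicator vector of its edges, padded with private coordinates so that it has exactly $D$ ones. Squared distances are $2D-2$ for adjacent vertices and $2D$ otherwise. A cluster with $j\ge1$ points and $z$ nonadjacent pairs therefore has loss
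$$(D-1)(j-1)+2z/j.$$
Put $L_0=(D-1)(n-K)$.

A solution selects one anchor per node. Group each selected anchor with its adjacent links. The other anchors and the blockers of a node have a unique perfect matching, and its edges form the remaining clusters. This is a partition into $K$ cliques, which proves property 1.

For property 3, give each variable a value whose anchor shares its cluster with no blocker, or any value if there is none. This recovers $y^*_v$ whenever all clusters of $\mathcal C(y^*)$ that contain anchors of $v$ are present.

For property 2, a cluster that is not a clique has $2z\ge\max\{2,\,j(j-1-D)\}$, so $2z/j=\Omega(j)$. Such clusters thus contain $O(W)$ points in total. Call a cluster *good* if it is a clique containing an anchor, and label it by that anchor. Anchors are pairwise nonadjacent, so $K-O(W)$ clusters are good. The other $O(W)$ clusters receive the unused labels, and we call their points *bad*. Cliques have bounded size, so there are $O(W)$ bad points.

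Consider a node with no bad point. Its blockers are paired with distinct anchors, and we select the one anchor left over. A link that is not bad cannot share a cluster with a blocker.

Call a constraint *clean* if no point belonging to it or to its variables is bad. All but $O(W)$ constraints are clean. Each link of a clean constraint lies in the cluster of a selected neighbor. Let $y$ consist of the selected values, completed arbitrarily. By $(*)$, $y$ satisfies every clean constraint. If $y$ also agrees with $y^*$ on a clean constraint, then all points of that constraint and of its variables have the same labels as in $\mathcal C(y^*)$. This leaves $O(W+d_H(y,y^*))$ points.

*K-median.* Return to the graph of anchors and links. Give each node one more point, its *hub*, and make its hub and anchors a clique. Let adjacent points be at distance $1$ and other pairs at distance $2$. Let $K$ be the number of nodes, and put $L_0=n-K$.

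In $\mathcal C(y^*)$, the cluster of a node consists of its clique and the links adjacent to its selected anchor. That anchor is the center, which gives property 1. For property 3, fix a constraint $e$ containing $v$, and decode a value $\sigma$ for which $(e,v,\sigma)$ lies with the hub of $v$, or any value if there is none.

For property 2, at most $K$ points coincide with their centers. So at most $W$ points are at distance $2$ from their centers. Call a cluster good if it contains the hub of a node and is centered in that node's clique, and label it by that node. At least $K-W$ clusters are good. Call a point bad if it is at distance $2$ from its center or its cluster is not good. Degrees are bounded, so there are $O(W)$ bad points.

Select those centers of good clusters that are anchors. An anchor or hub that is not bad has the label of its own node. A link that is not bad lies in the cluster centered at a selected neighbor. The argument about clean constraints now applies unchanged. $\square$

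Call a system *$\gamma$-rigid* if it has a solution $y^*$ and every assignment $y$ violates at least $\gamma\,d_H(y,y^*)$ constraints. Call it *$\gamma$-unsatisfiable* if every assignment violates at least $\gamma N$ constraints. We use two published results, each valid for some constant $\gamma\in(0,1)$.

- **(PCP)** For 3CNF formulas in which each variable occurs five times, it is NP-hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable ones (Feige, 1998).
- **(Strong PCP)** For 3CNF formulas with a suitable constant bound on occurrences, no polynomial-time algorithm distinguishes $\gamma$-rigid formulas from $\gamma$-unsatisfiable ones, unless NP = RP (Paradise, 2021, combined with Valiant and Vazirani, 1986).

The second statement goes back to a hypothesis of Friggstad et al. (2019). They combined it with stability-preserving reductions to prove hardness for perturbation-resilient K-means, and part (b) follows their strategy.

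**Proof of Theorem 4.** Consider a system that is rigid with a fixed constant. By properties 1 and 2, $\mathrm{OPT}=L_0$, and a clustering of loss $L_0+W$ is within $O(W)$ of the optimal one. So there is a constant $c_1$ such that, for all $\alpha$, the sublevel set at $(1+\alpha)\mathrm{OPT}$ has diameter at most $c_1\alpha N$. Enlarge $c_1$ so that the construction has at most $c_1N$ points.

Now add points until there are $n=\lceil c_1N/\theta\rceil\le2c_1N/\theta$, increasing $K$ by one for each. Place them so far from each other and from the rest that any cluster containing a new point and another point has loss above $(1+1/\theta)L_0$. If the system has a solution, the new points are singletons throughout the sublevel sets with $\alpha\le1/\theta$. For larger $\alpha$ we have $R(\alpha)\le1<\theta\alpha$. Hence rigid systems give $\theta$-stable data.

We also note that if two clusterings are at distance $j$, then at most $2j$ clusters of one are absent from the other.

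(a) Take a formula as in (PCP), and give each variable a third value $\bot$. The constraint for a clause allows its satisfying Boolean assignments and the all-$\bot$ assignment. On the variables, place an explicit bounded-degree expander, in which every set $S$ has at least $h\min(|S|,N-|S|)$ outgoing edges for a constant $h>0$ (Hoory et al., 2006). For each edge, require that both ends or neither equal $\bot$. The all-$\bot$ assignment is a solution of this system.

Suppose the formula is $\gamma$-unsatisfiable. Given an assignment, let $S$ be the set of its Boolean variables. If $N-|S|\ge\gamma N/10$, at least $h\gamma|S|/10$ edge constraints fail. Otherwise fewer than $\gamma N/2$ clauses contain a $\bot$, so at least $\gamma N/2\ge\gamma|S|/2$ clause constraints fail. The system is therefore rigid, and the data are $\theta$-stable.

Suppose instead that the formula is satisfiable. Then the system has two solutions at Hamming distance $N$. By properties 1 and 3, they give optimal clusterings at distance at least $N/2$. Thus $R(0)\ge\theta/(4c_1)$.

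(b) Take a formula as in (Strong PCP). Run the supposed algorithm on its data set, stopping it at its time bound, and decode the result on the original points.

If the formula is rigid, the decoded assignment is within $2c_0\theta n\le4c_0c_1N$ of the solution. Occurrences are bounded, so for a small enough absolute constant $c_0$ it violates fewer than $\gamma N$ clauses. If the formula is $\gamma$-unsatisfiable, no assignment does so. This distinguishes the two cases. $\square$

## 6 Conclusion

Separatedness and approximation stability are defined through an optimum that is hard to approximate, yet both can be tested with tolerance. A linear program either confines the good clusterings to a set that can be searched, or proves that some centers can be spared. In the second case the data are not separated, and their stability can still be estimated within the optimal factor $\Theta(1/\alpha)$.

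The exponent of the running time in Proposition 5 is large, and we have not optimized any constants. Whether that exponent can be made independent of $\alpha$ and $\eta$ remains open, as does the extension of Theorems 2 and 3 to K-median. We have not addressed the other conditions on Ben-David's list.
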